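# A Threshold for Sieved Semi-Dual Optimal Transport with Conjugates Computed by Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-dual estimators of optimal transport maps are analysed with exact convex conjugates but implemented with gradient steps, often on non-convex networks. We study when their guarantees survive this substitution. Let the candidate potentials have Hessians between $-\ell I$ and $\beta I$. Compute the sieved conjugate by $K$ projected gradient steps of size $\eta\le1/\beta$ from the origin, and put $\theta=\ell+1/(\eta K)$. Suppose that the true potential is $\alpha$-strongly convex and that the source has measure contraction dimension $N$ on the sieve set ($N=d$ for the uniform law on that set).

If $\theta\le c\alpha/N$, the average error of the conjugate is at most half the excess risk plus an exponentially small term, and the sieved oracle inequality persists. If $C\alpha/N\le\theta\le c\alpha$ and $\beta\ge4\alpha$, then for an explicit source the computed objective prefers to the truth a potential with excess risk of order $\theta$, and this order is exact. The worst-case threshold is therefore of order $\alpha/N$. In particular, for the identity map on the uniform ball with $\beta\ge10$ and $K\to\infty$, minimizing the computed objective over tanh networks is consistent when $\ell<1/(100(d+1))$ and inconsistent when $\ell\ge3/(d+1)$.

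## 1 Introduction

The optimal transport (OT) map from $\mu$ to $\nu$ is the gradient of a convex potential $\varphi_0$ that minimizes the semi-dual objective $\mu\varphi+\nu\varphi^*$. The statistical theory of the corresponding empirical minimizer was developed in [8, 5]. Ding, Li and Xue [4] restricted the supremum in $\varphi^*$ to a bounded set, called the sieve. Li, Ding, Xue and Li [9] proved stability and oracle inequalities for this sieved estimator. Their candidates need Hessian bounds but need not be convex, so ordinary tanh networks are allowed.

The theorems of [9] use the exact sieved conjugate, which is then a non-concave maximization problem. Their Algorithm 2 replaces it by projected gradient steps from the origin. This always underestimates the conjugate, so the outer minimization rewards potentials on which the inner loop does badly. We ask how far the oracle inequality of [9] extends to the objective that is actually computed.

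**Contributions.** Our results are in terms of $\theta=\ell+1/(\eta K)$.

- **An upper bound.** Suppose the truth is $\alpha$-strongly convex and the source has contraction dimension $N$. When $\theta\lesssim\alpha/N$, the inner error is a fraction of the excess risk, up to an exponentially small term (Theorem 3.2). This gives an oracle inequality for the computed estimator (Theorem 3.5).
- **A matching lower bound.** Above this threshold, a bias of exact order $\theta$ appears for explicit sources and a linear map (Theorem 3.3 and Corollary 3.4). Even for convex candidates, the bias can be of order $1/K$ until $K$ is proportional to the dimension.
- **Inconsistency for tanh networks.** For the uniform ball we locate the boundary of consistency within a factor of 300 in every dimension (Theorem 3.6). If only a large two-sided Hessian bound is imposed, the minimizers are far from the OT map for every bounded target and every nondegenerate source inside the sieve (Theorem 3.7).

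**Related work.** Makkuva et al. [10] bound the map error by the sum of the inner and outer optimization gaps when the *candidate* is strongly convex; see also [13]. Such bounds take the inner gap as an input. Amos [1] shows experimentally that the accuracy of the conjugate matters, and Selitskiy and Millard [14] study the saddle-point structure of the semi-dual. Vacher and Vialard [16] use the semi-dual value for model selection. Balakrishnan and Manole [2] need regularity only of the true potential, but treat exact plug-in couplings. To our knowledge, earlier work neither bounds the inner error by the excess risk nor identifies when this fails.

Our proofs borrow the measure contraction property from [12, 15], the non-crossing of monotone interpolations from [11], and the one-step inequality for gradient methods from [3]. The plateau in our convex example adapts the Huber-type worst case for gradient descent [6].

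## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mu f=\int f\,d\mu$. Except in Theorem 3.7, $\mu$ has a density, $\mu$ and $\nu$ have finite second moments, and $T_0=\nabla\varphi_0$ is the OT map. The sieve $\Omega\subset B(0,R)$ is a convex body containing $0$, and $\Pi_\Omega$ is the projection onto it.

### 2.1 The exact and computed objectives

The sieved conjugate is $\varphi^*_\Omega(y)=\max_{z\in\Omega}\{\langle z,y\rangle-\varphi(z)\}$. Its computed version is
$$z_0=0,\qquad z_{k+1}=\Pi_\Omega\big(z_k+\eta(y-\nabla\varphi(z_k))\big),\qquad \varphi^{[K]}(y)=\langle z_K,y\rangle-\varphi(z_K).\tag{1}$$
The *inner error* is $\Delta_\varphi=\varphi_\Omega^*-\varphi^{[K]}\ge0$. The two objectives are
$$S(\varphi)=\mu\varphi+\nu\varphi_\Omega^*,\qquad S_K(\varphi)=\mu\varphi+\nu\varphi^{[K]}.$$

For a given $\varphi$, define
$$F_x(z)=\varphi(z)-\langle T_0(x),z\rangle,\qquad G_\varphi(x)=F_x(x)-\min_\Omega F_x,\qquad r(\varphi)=\int_\Omega G_\varphi\,d\mu .$$
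We call $r(\varphi)$ the *excess risk*. The function $G_\varphi$ is nonnegative on $\Omega$, and $r(\varphi)=S(\varphi)-S(\varphi_0)$ when $\mu(\Omega)=1$. The truncated excess risk of [9] integrates $G_\varphi$ over a smaller ball. It is therefore at most $r(\varphi)$, so in the setting of [9, Proposition 3.3] a bound on $r$ gives a bound on the map error.

### 2.2 Assumptions

**Assumption 2.1 (Candidates and solver).** We have $0\le\ell\le\beta$ and $0<\eta\le1/\beta$. The candidates lie in the class $\mathcal C(\ell,\beta)$ of $C^1$ functions $\varphi$ such that $\varphi+\frac\ell2|\cdot|^2$ and $\frac\beta2|\cdot|^2-\varphi$ are convex on $\Omega$.

This assumption is in force whenever (1) is used. The standard analysis of gradient descent (Lemma H.1) gives
$$0\le\Delta_\varphi(y)\le\tfrac12\theta R^2,\qquad\theta:=\ell+\frac1{\eta K}.\tag{2}$$
To preserve a polynomial statistical rate using (2) alone, one would need polynomially small $\ell$ and polynomially large $K$.

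**Assumption 2.2 (True potential).** On the interior of $\Omega$, the potential $\varphi_0$ is differentiable and $\alpha$-strongly convex, where $0<\alpha\le\beta$.

**Assumption 2.3 (Contraction dimension).** There is $N\ge1$ such that, for all $z\in\Omega$, $t\in(0,1)$ and Borel $A\subset\Omega$,
$$\mu\big((1-t)A+tz\big)\ge(1-t)^N\mu(A).$$

The uniform law on $\Omega$ has $N=d$. The standard Gaussian with $\Omega=B(0,R)$ has $N=d+R^2/4$ (Appendix A). No upper bound on $\nabla^2\varphi_0$ is assumed. We write
$$\lambda:=\frac\alpha{N+1}.$$

## 3 Main Results

### 3.1 Quadratic growth of the inner problem

The function $F_x$ may be flat or have many local minima. Nevertheless, it grows quadratically around $x$, up to a defect whose average is controlled by the excess risk.

**Proposition 3.1 (Average quadratic growth).** *Let Assumptions 2.2 and 2.3 hold, and let $\varphi$ be any continuous function on $\Omega$. For $0<t\le1/2$, set*
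$$Q_{\varphi,t}(x)=\max_{z\in\Omega}\Big\{F_x(x)-F_x(z)+\frac{\alpha t}2|z-x|^2\Big\}.$$
*Then*
$$\int_\Omega Q_{\varphi,t}\,d\mu\le\big(1+(1-t)^{-N}\big)\,r(\varphi).\tag{3}$$
*In particular, $Q_\varphi:=Q_{\varphi,1/(N+1)}$ satisfies $\int_\Omega Q_\varphi\,d\mu\le(1+e)\,r(\varphi)$.*

**Theorem 3.2 (Relative inner error).** *Let Assumptions 2.1–2.3 hold, and suppose $\theta\le\lambda/2$. For every $\varphi\in\mathcal C(\ell,\beta)$ and every interior point $x$ of $\Omega$,*
$$\Delta_\varphi(T_0(x))\le\frac{12\theta}\lambda Q_\varphi(x)+2\theta R^2e^{-\lambda\eta K/9}.\tag{4}$$
*Consequently,*
$$\int_\Omega\Delta_\varphi(T_0(x))\,d\mu(x)\le\frac{48\theta}\lambda\,r(\varphi)+2\theta R^2e^{-\lambda\eta K/9}.\tag{5}$$
*If $\lambda\eta K\ge125\log(N+1)$, the exponential in (5) may be replaced by $e^{-\alpha\eta K/72}$.*

*If (1) is replaced by a solver that returns an arbitrary first-order stationary point on $\Omega$, and $\ell\le\lambda/2$, then the left side of (5) is at most $24\ell\,r(\varphi)/\lambda$.*

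Thus, when $\theta\le\lambda/100$, a candidate can recover at most half of its excess risk by misleading the solver, apart from the exponential term.

### 3.2 A matching lower bound

We measure how closely a source concentrates just inside the unit sphere by
$$\sigma(\mu)=\mathbb E(1-|X|)_++\mathbb E\big[|X|^2\,\mathbb I(|X|>1)\big],\qquad X\sim\mu.$$

**Theorem 3.3 (A wrong potential is preferred).** *Let $\varphi_0=\frac\alpha2|\cdot|^2$, $\beta\ge4\alpha$, and $\Omega=B(0,R)$ with any $R\ge1$. Suppose*
$$256\,\alpha\,\sigma(\mu)\le\theta\le\alpha/256.$$
*Then there is a radial $\varphi_1\in\mathcal C(\ell,\beta)$ such that*
$$S_K(\varphi_1)\le S_K(\varphi_0)-\frac\theta{64},\qquad r(\varphi_1)\ge\frac\theta{512},\qquad\|\nabla\varphi_1-T_0\|_{L^2(\mu)}^2\ge\frac{\alpha\theta}{128}.$$

To compare the two theorems, define the *computational bias*
$$\mathcal B=\sup\{r(\varphi):\ \varphi\in\mathcal C(\ell,\beta),\ S_K(\varphi)\le S_K(\varphi_0)\}.$$
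When $\varphi_0\in\mathcal C(\ell,\beta)$, this is the worst excess risk of a minimizer of $S_K$ over a subclass containing $\varphi_0$. An oracle inequality valid for all such subclasses must pay it, even with infinite data.

**Corollary 3.4 (The threshold).** *Let $N\ge d\ge1$, $\Omega=B(0,1)$, $\varphi_0=\frac\alpha2|\cdot|^2$ and $\beta\ge4\alpha$. Let $\mu$ have density proportional to $e^{(N-d)|x|/2}$ on $\Omega$. Then Assumption 2.3 holds, and*
$$\mathcal B\le4\theta\,e^{-\lambda\eta K/9}\qquad\text{if }\ \theta\le\frac{\alpha}{100(N+1)},$$
$$\frac\theta{512}\le\mathcal B\le\frac\theta2\qquad\text{if }\ \frac{1024\,\alpha}N\le\theta\le\frac\alpha{256}.$$

The constants are not optimized, and the second range is nonempty only for large $N$. Theorem 3.6 below applies in every dimension.

**Example (Convex candidates).** Take $\mu$ uniform on the unit ball, $\ell=0$, $\eta=1/\beta$ and $\kappa=\beta/\alpha\ge4$. Corollary 3.4 and the refined form of (5) give
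$$\mathcal B\asymp\beta/K\quad\text{for }256\kappa\le K\le\kappa d/1024,$$
$$\mathcal B\le\alpha e^{-K/(72\kappa)}\quad\text{for }K\ge150\kappa(d+1)\log(d+1).$$
At the true potential, the inner loop converges geometrically at a dimension-free rate from the first step. The delay of order $\kappa d$ is caused by the outer minimization.

### 3.3 Oracle inequality for the computed estimator

Let $\mu_n,\nu_n$ be the empirical measures of $n$ i.i.d. samples from $\mu$ and from $\nu$. Let $\widehat S,\widehat S_K$ be the corresponding objectives. Let $\mathcal F\subset\mathcal C(\ell,\beta)$ have a $\mu$-integrable envelope $\Phi$ with $B:=\sup_\Omega\Phi<\infty$. We consider any measurable $\hat\varphi\in\mathcal F$ satisfying
$$\widehat S_K(\hat\varphi)\le\inf_{\varphi\in\mathcal F}\widehat S(\varphi).\tag{6}$$

Every minimizer of $\widehat S_K$ satisfies (6). So does every $\hat\varphi$ that minimizes the objective with its own inner outputs $z_K(Y_j)$ held fixed, because that frozen objective is at most $\widehat S$.

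Following the decomposition in [9], and writing $\mathcal N$ for covering numbers, set
$$\mathcal E_{app}=\inf_{\varphi\in\mathcal F}\|\varphi-\varphi_0\|_{L^\infty(\Omega)},\qquad\mathcal E_{sieve}=\int_{\Omega^c}(\Phi+B+\theta R^2)\,d\mu,$$
$$\mathcal E_{stat}=\inf_{\delta>0}\Big\{\delta+n^{-1/2}\int_\delta^\infty\sqrt{\log\mathcal N(h,\mathcal F,L^\infty(\Omega))}\,dh\Big\}.$$

**Theorem 3.5 (Oracle inequality).** *Let Assumptions 2.1–2.3 hold, and suppose $\theta\le\lambda/100$. Then every $\hat\varphi$ satisfying (6) obeys*
$$\mathbb E\,r(\hat\varphi)\le C\big(\mathcal E_{app}+\mathcal E_{stat}+\mathcal E_{sieve}+\theta R^2e^{-\lambda\eta K/9}\big),$$
*where $C$ is an absolute constant.*

For example, take a standard Gaussian source and $R^2\asymp d+\log n$. The last term is $O(\alpha/n)$ as soon as
$$\ell\le\frac{c\,\alpha}{d+\log n},\qquad K\ge\frac{C(d+\log n)\log n}{\alpha\eta},$$
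for suitable absolute constants $c$ and $C$.

### 3.4 Tanh neural networks

Fix a depth with at least one hidden layer, and let $W_n\to\infty$. Let $\mathcal F_n$ consist of the tanh networks in $\mathcal C(\ell,\beta)$ that have width and parameters bounded by $W_n$ and satisfy $|\varphi(0)|,|\nabla\varphi(0)|\le1$.

**Theorem 3.6 (Boundary of consistency).** *Let $d\ge1$, and let $\mu=\nu$ be uniform on $\Omega=B(0,1)$. Fix $\beta\ge10$ and $\eta\le1/\beta$. Let $K_n\to\infty$ at any speed, and let $\hat\varphi_n$ minimize $\widehat S_{K_n}$ over $\mathcal F_n$.*

1. *If $\ell<\frac1{100(d+1)}$, then $\mathbb E\|\nabla\hat\varphi_n-T_0\|^2_{L^2(\mu)}\to0$.*
2. *If $\ell\ge\frac3{d+1}$, then $\liminf_n\|\nabla\hat\varphi_n-T_0\|_{L^2(\mu)}>0$ almost surely.*

A bound on $\|\nabla^2\varphi\|_{op}$ alone corresponds to $\ell=\beta$. When that bound is large, the failure is general and the error is of order $\beta$.

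**Theorem 3.7 (Two-sided Hessian bounds).** *Let $\mu,\nu$ be any probability measures, possibly empirical, with $\mu(\Omega)=1$ and $m^2:=\int|x|^2d\mu>0$. Suppose that $\nu$ is supported in $B(0,\beta m/200)$ and that $\eta K\ge1/\beta$. Let $\mathcal F$ be $\mathcal C(\beta,\beta)$, or the set of all tanh networks of a fixed depth in that class. If $\hat\varphi\in\mathcal F$ and $S_K(\hat\varphi)\le\inf_{\mathcal F}S_K+\beta m^2/50$, then*
$$\int\langle\nabla\hat\varphi(x),x\rangle\,d\mu\le-\frac{\beta m^2}7 .$$
*In particular, $\|\nabla\hat\varphi-T\|_{L^2(\mu)}\ge\beta m/8$ for every map $T$ that pushes $\mu$ to $\nu$.*

## 4 Discussion

For a strongly convex truth, the sieved oracle inequality extends to the computed objective when $\theta\lesssim\alpha/N$. In the worst case over sources, it extends no further without a bias term.

The lower bounds concern minimization of, or model selection by, the value $S_K$. They do not describe the path of a local outer optimizer such as Adam. They contradict neither the experiments of [9] nor its theorems, which use exact conjugates.

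We have not determined the threshold for the Gaussian source itself. For a standard Gaussian $Z$ in dimension $d\ge2$, the law of $Z/(\sqrt d+2\sqrt{\log d})$ has $\sigma\lesssim\sqrt{\log d/d}$, by concentration of $|Z|$. Hence, for large $d$ and sieve radius $R\ge\sqrt d+2\sqrt{\log d}$, our results place the Gaussian threshold between the orders $\alpha/R^2$ and $\alpha\sqrt{\log d/d}$.

## A Sufficient Conditions for Assumption 2.3

**Proposition A.1.** *Let $\mu$ have density $e^{-V}$ on $\Omega$. If $V$ is $M$-Lipschitz, then Assumption 2.3 holds with $N=d+2RM$. If $V$ is $C^1$, it holds with $N=d+\sup_{x,z\in\Omega}\langle\nabla V(x),z-x\rangle$.*

*Proof.* Put $x_s=z+s(x-z)$ for $0<s\le1$. By a change of variables, it suffices to show that
$$V(x_s)-V(x)\le(N-d)\log(1/s).$$
In the first case, the left side is at most $2RM(1-s)\le2RM\log(1/s)$. In the second, integrate
$$-\frac{d}{ds}V(x_s)=\frac{\langle\nabla V(x_s),z-x_s\rangle}s\le\frac{N-d}s.\qquad\square$$

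For the standard Gaussian, $\langle x,z-x\rangle\le R^2/4$, which gives $N=d+R^2/4$.

## B Proof of Proposition 3.1

**Step 1. A three-point inequality.** Let $x$ be an interior point of $\Omega$ and let $z\in\Omega$. Then $v=(1-t)x+tz$ is also interior. By the definition of $G_\varphi$,
$$G_\varphi(x)\ge F_x(x)-F_x(v),$$
$$G_\varphi(v)\ge F_v(v)-F_v(z)=F_x(v)-F_x(z)+\langle T_0(v)-T_0(x),z-v\rangle.$$
Since $z-v=\frac{1-t}t(v-x)$, strong convexity bounds the last inner product below by $\alpha t(1-t)|z-x|^2$. Adding the two inequalities and using $t\le1/2$, we obtain
$$F_x(x)-F_x(z)+\frac{\alpha t}2|z-x|^2\le G_\varphi(x)+G_\varphi\big((1-t)x+tz\big).\tag{7}$$

**Step 2. The contracted cells are disjoint.** Let $p_1,p_2,\dots$ be dense in $\Omega$. Let $Q^{(J)}(x)$ be the maximum of the left side of (7) over $z\in\{p_1,\dots,p_J\}$. Partition the interior of $\Omega$ into Borel sets $A_1,\dots,A_J$ according to the first index that attains this maximum. Put $H_j(x)=(1-t)x+tp_j$.

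The only term on the left of (7) that depends on both $x$ and $z$ is $\langle U(x),z\rangle$, where $U(x)=T_0(x)-\alpha tx$. The map $U$ is strictly monotone. For $x\in A_i$ and $x'\in A_j$, adding the two optimality inequalities gives
$$\langle U(x)-U(x'),p_i-p_j\rangle\ge0.$$
If $H_i(x)=H_j(x')$, then $p_i-p_j=-\frac{1-t}t(x-x')$. It follows that $\langle U(x)-U(x'),x-x'\rangle\le0$, so $x=x'$ and $i=j$. Hence the sets $H_j(A_j)\subset\Omega$ are pairwise disjoint.

**Step 3. Integration.** By (7), Assumption 2.3 and the nonnegativity of $G_\varphi$,
$$\int_\Omega Q^{(J)}d\mu\le r(\varphi)+\sum_j\int_{A_j}G_\varphi\circ H_j\,d\mu\le r(\varphi)+(1-t)^{-N}\sum_j\int_{H_j(A_j)}G_\varphi\,d\mu .$$
By Step 2, the last sum is at most $r(\varphi)$. The function $Q^{(1)}$ is integrable and $Q^{(J)}\uparrow Q_{\varphi,t}$, so monotone convergence gives (3). The final claim follows from $(1+1/N)^N\le e$. $\square$

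## C Proof of Theorem 3.2

Run (1) with $y=T_0(x)$, and put $a_k=|z_k-x|^2$.

**Step 1. The iterates approach $x$.** Let $1/(N+1)\le t\le1/2$ and $b=\alpha t$. Then $\ell\le b/2$ and $\eta b\le1/2$. By definition,
$$F_x(z_{k+1})-F_x(x)\ge\tfrac b2a_{k+1}-Q_{\varphi,t}(x).$$
Lemma H.1(a) with $p=x$ therefore gives
$$(1+\eta b)a_{k+1}\le(1+\eta b/2)a_k+2\eta Q_{\varphi,t}(x).$$
Equivalently, $a_{k+1}\le qa_k+(1-q)\,4Q_{\varphi,t}(x)/b$, where $q=\frac{1+\eta b/2}{1+\eta b}\le e^{-\eta b/3}$. Iterating,
$$a_{k+h}\le e^{-h\eta b/3}a_k+4Q_{\varphi,t}(x)/b.\tag{8}$$

**Step 2. From distance to value.** Let $z^*$ minimize $F_x$ on $\Omega$. Since $F_x(z^*)\le F_x(x)$, we have $|z^*-x|^2\le2Q_\varphi(x)/\lambda$. Put $j=\lfloor K/2\rfloor$. Lemma H.1(b) with $p=z^*$ gives
$$\Delta_\varphi(T_0(x))\le\theta|z_j-z^*|^2\le2\theta\big(a_j+2Q_\varphi(x)/\lambda\big).\tag{9}$$
The inequalities $\eta K\lambda\ge2$ and $\eta\lambda\le1/2$ imply $K\ge4$, so $j\ge K/3$. Inserting (8) with $b=\lambda$ and $a_0\le R^2$ proves (4). Proposition 3.1 then gives (5).

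**Step 3. The faster exponent.** Write $\bar a_k=\int_\Omega a_k\,d\mu$ and $u=r(\varphi)/\lambda$. Let $I$ be the largest integer with $2^I\le(N+1)/2$. Then $2^I\lambda\ge\alpha/4$.

For $0\le i\le I$, apply (3) and (8) with $t=2^i/(N+1)$. Since $(1-t)^{-1}\le4^t$ on $[0,1/2]$, we obtain the *level-$i$* bound
$$\bar a_{k+h}\le e^{-2^ih\eta\lambda/3}\,\bar a_k+8\cdot4^{2^i}u.\tag{10}$$
Let $L=\lceil13/(\eta\lambda)\rceil\le14/(\eta\lambda)$, so that $e^{-L\eta\lambda/3}\le1/64$. The hypothesis on $K$ gives $(I+1)L\le K/6$. Hence $j_0:=j-(I+1)L\ge K/6$.

Using level $I$ for the first $j_0$ steps gives
$$\bar a_{j_0}\le\xi+8\cdot4^{2^I}u,\qquad\xi:=R^2e^{-\alpha\eta K/72}.$$
Next, use levels $I-1,\dots,0$ for $L$ steps each. If $\bar a\le\xi+16\cdot4^{2^{i+1}}u$ before level $i$, then (10) gives $\bar a\le\xi+16\cdot4^{2^i}u$ after it. At the end of these blocks, $\bar a\le\xi+64u$.

For the last $L$ steps, use (8) with $b=\lambda$ and the constant $1+e$ from Proposition 3.1:
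$$\bar a_j\le\xi+u+4(1+e)u\le\xi+16u.$$
Integrating (9) proves the refined form of (5).

**Step 4. Stationary points.** Suppose that $\langle\nabla F_x(s),p-s\rangle\ge0$ for all $p\in\Omega$. The lower Hessian bound gives $F_x(s)-F_x(p)\le\frac\ell2|s-p|^2$. Taking $p=x$ and using the definition of $Q_\varphi$, we get $|s-x|^2\le4Q_\varphi(x)/\lambda$. Taking $p=z^*$ then gives
$$F_x(s)-F_x(z^*)\le\ell\big(|s-x|^2+|z^*-x|^2\big)\le6\ell Q_\varphi(x)/\lambda.$$
Integrating completes the proof. $\square$

## D Proofs of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3.* Divide the potentials, $y$, $\ell$ and $\beta$ by $\alpha$, and multiply $\eta$ by $\alpha$. The iterates do not change, so we may assume $\alpha=1$. Write $\sigma=\sigma(\mu)$ and
$$D_\varphi(x)=F_x(x)-F_x(z_K),\qquad\text{so that}\qquad S_K(\varphi)=\mathbb E|X|^2+\mathbb E D_\varphi(X).$$

**Step 1. Construction.** If $\ell\ge\theta/2$, set $(\ell_1,\gamma)=(\ell,0)$. Otherwise set $(\ell_1,\gamma)=(0,1/(4\eta K))$. Put $a=(1-\gamma)/4$ and $\delta=\sqrt\theta/8$. Then $\theta\le\delta/2$ and $\delta\le1/128$.

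Define $\varphi_1(x)=h(|x|)$ by $h(0)=0$ and
$$h'(s)=\min\{4s,\ 1-\gamma-\ell_1(s-a)\}+4(s-1+\delta)_+ .$$
We have $-\ell\le h''\le4$ almost everywhere, and $s/2\le h'(s)\le4s$. The Hessian of $\varphi_1$ has eigenvalues $h''(s)$ and $h'(s)/s$, so $\varphi_1\in\mathcal C(\ell,\beta)$.

Let $w(s)=h(s)-s$. Then $w'\ge-1$ everywhere and $w'\le0$ on $[0,1/2]$. In both cases, $w'(s)\le-\theta/8+4(s-1+\delta)_+$ on $[1/2,1]$. Hence
$$w(1)-w(1/2)\le-\theta/16+2\delta^2=-\theta/32.\tag{11}$$

**Step 2. The iterates stay in $B(0,1/2)$.** Let $\rho=|x|\in(0,1]$. Without projection, the iterates are $z_k=s_kx/\rho$, where
$$s_0=0,\qquad s_{k+1}=s_k-\eta h'(s_k)+\eta\rho.$$
The map $s\mapsto s-\eta h'(s)$ is nondecreasing because $\eta\le1/4$. In particular, $s_k\ge0$.

In the first case, $h'(a)=1\ge\rho$, so $s_k\le a$ for all $k$. In the second case, $h'=1-\gamma$ on $[a,1/2]$, and induction gives $s_k\le a+k\eta\gamma\le1/2$ for $k\le K$. In both cases the projection is inactive.

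**Step 3. Comparison of the objectives.** For $\rho\le1$, Step 2 and (11) give
$$D_{\varphi_1}(x)=w(\rho)-w(s_K)+(1-\rho)(\rho-s_K)\le-\theta/32+2(1-\rho).$$
For $\rho>1$, the bounds $s^2/4\le h(s)\le2s^2$ give
$$D_{\varphi_1}(x)\le h(\rho)-\rho^2+\sup_s(\rho s-s^2/4)\le2\rho^2.$$
Since $\mathbb P(|X|>1)\le\sigma$, we conclude that $\mathbb ED_{\varphi_1}\le-\theta/32+\frac52\sigma$.

For the true potential and $\rho\le1$,
$$D_{\varphi_0}(x)=-\tfrac12(1-\eta)^{2K}\rho^2\ge-\tfrac12e^{-2/\theta}\ge-\theta^2/4\ge-\theta/1024.$$
For $\rho>1$, the inequality $F_x(z_K)\le F_x(0)$ gives $D_{\varphi_0}(x)\ge-\rho^2/2$. Therefore
$$S_K(\varphi_1)-S_K(\varphi_0)\le-\frac\theta{32}+\frac\theta{1024}+3\sigma\le-\frac\theta{64}.$$

**Step 4. The error of $\varphi_1$.** By Markov's inequality, the shell $\{1-\delta/2\le|x|\le1\}$ has mass at least $1-2\sigma/\delta\ge1/2$. For $x$ in this shell, put $v=\rho-1+\delta$, so that $v\ge\delta/2\ge\theta$.

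On $[1-\delta,\rho]$ we have $h'(s)-\rho\ge4(s-1+\delta)-\theta$. It follows that
$$|\nabla\varphi_1(x)-x|\ge4v-\theta\ge\delta,$$
$$G_{\varphi_1}(x)\ge\int_{1-\delta}^\rho(h'(s)-\rho)\,ds\ge2v^2-\theta v\ge\delta^2/4 .$$
Since $\delta^2=\theta/64$, integrating over the shell proves both lower bounds. $\square$

*Proof of Corollary 3.4.* Proposition A.1 gives Assumption 2.3. If $S_K(\varphi)\le S_K(\varphi_0)$, then $S(\varphi)-\nu\Delta_\varphi\le S(\varphi_0)$, that is, $r(\varphi)\le\nu\Delta_\varphi$. The two upper bounds now follow from (5) and (2).

The density of $|X|$ on $(0,1)$ has logarithmic derivative at least $d-1+(N-d)/2\ge(N-1)/2$. For $N\ge2$, the variable $1-|X|$ is therefore stochastically dominated by an exponential variable of rate $(N-1)/2$. Hence $\sigma(\mu)\le4/N$, and Theorem 3.3 gives the lower bound. $\square$

## E Proof of Theorem 3.5

The output of (1) can be unstable under perturbations of $\varphi$. We therefore apply empirical process bounds to the majorant in (4) rather than to $\varphi^{[K]}$.

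Write $Y_j=T_0(X_j')$ with $X'_j\sim\mu$ i.i.d., and let $\mu_n'$ be the empirical measure of the $X_j'$. Fix $\bar\varphi\in\mathcal F$, and define
$$f_\varphi=(\varphi-\bar\varphi)\mathbb I_\Omega,\qquad g_\varphi=\big((\varphi_\Omega^*-\bar\varphi_\Omega^*)\circ T_0\big)\mathbb I_\Omega,\qquad q_\varphi=(Q_\varphi-Q_{\bar\varphi})\mathbb I_\Omega.$$
Each of these three classes contains $0$ and is a $2$-Lipschitz image of $(\mathcal F,L^\infty(\Omega))$ in the supremum norm. By symmetrization and Dudley's entropy bound [17, Theorem 5.22], the expected supremum of each centered empirical process is at most $C\mathcal E_{stat}$.

By (6), $\widehat S(\hat\varphi)-\widehat S(\bar\varphi)\le\nu_n\Delta_{\hat\varphi}$. Also $r(\hat\varphi)-r(\bar\varphi)=\mu f_{\hat\varphi}+\mu g_{\hat\varphi}$. Combining these,
$$r(\hat\varphi)\le r(\bar\varphi)+(\mu-\mu_n)f_{\hat\varphi}+(\mu-\mu_n')g_{\hat\varphi}+2\mu_n(\Phi\mathbb I_{\Omega^c})+2B\mu_n'(\Omega^c)+\nu_n\Delta_{\hat\varphi}.\tag{12}$$

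Apply (4) to the points $X_j'\in\Omega$ and (2) to the others:
$$\nu_n\Delta_{\hat\varphi}\le\tfrac18\mu_n'(Q_{\hat\varphi}\mathbb I_\Omega)+2\theta R^2e^{-\lambda\eta K/9}+\theta R^2\mu_n'(\Omega^c).$$
By Proposition 3.1,
$$\mu_n'(Q_{\hat\varphi}\mathbb I_\Omega)\le4r(\hat\varphi)+(\mu_n'-\mu)q_{\hat\varphi}+(\mu_n'-\mu)(Q_{\bar\varphi}\mathbb I_\Omega),$$
and the last term has mean zero.

Substitute these bounds into (12), move $r(\hat\varphi)/2$ to the left, and take expectations. Finally, $G_{\varphi_0}=0$ on $\Omega$ implies $r(\bar\varphi)\le2\|\bar\varphi-\varphi_0\|_{L^\infty(\Omega)}$. Taking the infimum over $\bar\varphi$ completes the proof. $\square$

## F Proof of Theorem 3.6

Here $T_0(x)=x$, $\alpha=1$ and $N=d$.

**Step 1. Consistency.** The classes $\mathcal F_n$ all lie in one totally bounded subset of $C(\Omega)$, so $\mathcal E_{stat}\to0$. Lemma H.3 gives $\mathcal E_{app}\to0$, and $\mathcal E_{sieve}=0$. For large $n$ we have $\theta\le\lambda/100$. Theorem 3.5 therefore gives $\mathbb Er(\hat\varphi_n)\to0$.

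Put $g=\nabla\hat\varphi_n(x)-x$, so that $|g|\le U:=\beta+2$. Fix $\tau\in(0,1)$ and let $|x|\le1-\tau$. A step of length $\min\{|g|/\beta,\tau\}$ from $x$ in the direction $-g$ stays in $\Omega$. It shows that
$$G_{\hat\varphi_n}(x)\ge\tfrac12|g|\min\{|g|/\beta,\tau\}.$$
The remaining shell has mass at most $d\tau$. Hence
$$\|\nabla\hat\varphi_n-T_0\|^2_{L^2(\mu)}\le2(\beta+U/\tau)\,r(\hat\varphi_n)+U^2d\tau.$$
Let $n\to\infty$ and then $\tau\to0$ to obtain part 1.

**Step 2. A network with a small computed objective.** Suppose that $\ell\ge\ell_1:=3/(d+1)$. Let $\varphi_1=h(|\cdot|)$, where $h(0)=0$ and
$$h'(s)=\min\{\beta s,\ 1-\ell_1(s-1/\beta)\}.$$
Its Hessian lies between $-\ell_1I$ and $\beta I$. Direct integration gives, for $0\le s\le1$,
$$h(s)+\frac{s^2}{2\beta}\le s-\frac{\ell_1}2(s-1/\beta)_+^2.$$

Put $m^2=\mathbb E|X|^2=d/(d+2)\ge1/3$. Then $\mathbb E|X|=m^2+m^2/(d+1)$, and
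$$\|(|X|-1/\beta)_+\|_{L^2}\ge m-1/\beta\ge m(1-\sqrt3/10).$$
Since $\frac32(1-\sqrt3/10)^2>1$, there is $c_d>0$ such that
$$\mathbb E\Big[h(|X|)+\frac{|X|^2}{2\beta}\Big]\le m^2-2c_d.$$

By Lemma H.3, choose a network $\psi\in\mathcal C(\ell,\beta)$ with $\psi(0)=0$ and $|\nabla\psi-\nabla\varphi_1|\le\varepsilon$ on $\Omega$. It belongs to $\mathcal F_n$ for large $n$. Lemma H.2 with $a=1/\beta$ gives
$$\psi^{[K]}(y)\le\frac{|y|^2}{2\beta}+\varepsilon\qquad\text{for }|y|\le1-\varepsilon\text{ and every }K.$$
The remaining values of $y$ have mass at most $d\varepsilon$, and on them $\psi^{[K]}$ is bounded by a constant depending only on $\beta$. For small $\varepsilon$, the strong law of large numbers now gives
$$\limsup_n\widehat S_{K_n}(\hat\varphi_n)\le\limsup_n\widehat S_{K_n}(\psi)\le m^2-c_d\qquad\text{a.s.}\tag{13}$$

**Step 3. Accurate potentials cannot attain this value.** Suppose that $|\nabla\varphi(z)-z|\le\varepsilon'$ on $\Omega$. Adding a constant to $\varphi$ does not change $\widehat S_K$, so we may assume $\big|\varphi-\frac12|\cdot|^2\big|\le\varepsilon'$ on $\Omega$.

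For $y\in\Omega$, nonexpansiveness of the projection gives $|z_{k+1}-y|\le(1-\eta)|z_k-y|+\eta\varepsilon'$. Hence $|z_K-y|\le e^{-\eta K}+\varepsilon'$, and
$$\widehat S_K(\varphi)\ge\tfrac12\mu_n|\cdot|^2+\tfrac12\nu_n|\cdot|^2-2\varepsilon'-\tfrac12(e^{-\eta K}+\varepsilon')^2.$$
With $K=K_n$ and a sufficiently small fixed $\varepsilon'$, the right side converges almost surely to a number larger than $m^2-c_d$.

By (13), almost surely $\sup_\Omega|\nabla\hat\varphi_n-T_0|>\varepsilon'$ for all large $n$. The function $\nabla\hat\varphi_n-T_0$ is $(\beta+1)$-Lipschitz on the ball, so its $L^2(\mu)$ norm is bounded away from zero. This proves part 2. $\square$

## G Proof of Theorem 3.7

**Step 1. An upper bound on the infimum.** Let $a=m/100$. Let $\varphi_1=h(|\cdot|)$, where $h(0)=0$ and $h'(s)=\beta\min\{s,2a-s\}$. Its Hessian lies between $-\beta I$ and $\beta I$, and $h(s)\le-\beta s^2/2+2\beta as$. Hence $\mu\varphi_1\le-0.48\,\beta m^2$.

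The target is supported in $B(0,\beta a/2)$. Lemma H.2 therefore applies to $\varphi_1$, and also to the network approximations of Lemma H.3 when $\varepsilon$ is small. Since $|y|^2/(2\beta)\le\beta m^2/80000$ on the support of $\nu$, we obtain $\inf_{\mathcal F}S_K\le-0.47\,\beta m^2$. Thus $S_K(\hat\varphi)\le-0.45\,\beta m^2$.

**Step 2. A lower bound for every candidate.** Let $x\in\Omega$. Lemma H.1(b) with $j=0$ and $p=x/2$ gives
$$\varphi^{[K]}(y)\ge\tfrac12\langle y,x\rangle-\varphi(x/2)-\tfrac\theta8|x|^2.$$
The upper Hessian bound gives
$$\varphi(x/2)\le\varphi(x)-\tfrac12\langle\nabla\varphi(x),x\rangle+\tfrac\beta8|x|^2.$$
Here $\theta\le2\beta$. Integrating against $\mu\otimes\nu$, we find
$$S_K(\varphi)\ge\frac12\int\langle\nabla\varphi(x),x\rangle\,d\mu-\Big(\frac38+\frac1{400}\Big)\beta m^2.$$

Together with Step 1, this gives $\int\langle\nabla\hat\varphi,x\rangle\,d\mu\le-0.145\,\beta m^2\le-\beta m^2/7$. By the Cauchy–Schwarz inequality, $\|\nabla\hat\varphi\|_{L^2(\mu)}\ge\beta m/7$. The last claim follows because $\|T\|_{L^2(\mu)}\le\beta m/200$. $\square$

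## H Auxiliary Lemmas

**Lemma H.1 (Descent).** *Let $\varphi\in\mathcal C(\ell,\beta)$ and $F=\varphi-\langle y,\cdot\rangle$. Then $F(z_k)$ is nonincreasing in $k$. For $p\in\Omega$ and $0\le j<K$:*

*(a)* $\ 2\eta\,(F(z_{k+1})-F(p))\le(1+\eta\ell)|z_k-p|^2-|z_{k+1}-p|^2$;

*(b)* $\ F(z_K)-F(p)\le\frac12\Big(\ell+\frac1{\eta(K-j)}\Big)|z_j-p|^2$.

*Proof.* The point $z_{k+1}$ minimizes over $\Omega$ the $1/\eta$-strongly convex function
$$P(z)=F(z_k)+\langle\nabla F(z_k),z-z_k\rangle+\frac{|z-z_k|^2}{2\eta},$$
and $P\ge F$ on $\Omega$. Thus $F(z_{k+1})\le P(p)-|p-z_{k+1}|^2/(2\eta)$. The lower Hessian bound gives $P(p)\le F(p)+\frac{1+\eta\ell}{2\eta}|p-z_k|^2$. This proves (a), and the choice $p=z_k$ proves monotonicity.

For (b), we may assume $F(z_K)>F(p)$. Put $q=1+\eta\ell$ and $h=K-j$. Replace $F(z_{k+1})$ by $F(z_K)$ in (a), divide by $q^{k-j+1}$, and sum over $j\le k<K$:
$$2\eta\,(F(z_K)-F(p))\sum_{i=1}^hq^{-i}\le|z_j-p|^2.$$
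By Bernoulli's inequality, the sum is at least $h/(1+h\eta\ell)$. $\square$

**Lemma H.2 (Trapping).** *Suppose that $\varphi(0)=0$ and $|\nabla\varphi(z)-\beta z|\le\varepsilon$ on $\Omega\cap B(0,a)$. If $|y|\le\beta a-\varepsilon$, then $\varphi^{[K]}(y)\le|y|^2/(2\beta)+\varepsilon a$ for every $K$.*

*Proof.* Since $0\in\Omega$, projection does not increase norms. If $|z_k|\le a$, then
$$|z_{k+1}|\le(1-\eta\beta)a+\eta(|y|+\varepsilon)\le a.$$
Hence $z_K\in\Omega\cap B(0,a)$. On this set $\varphi(z)\ge\beta|z|^2/2-\varepsilon a$, and the claim follows. $\square$

**Lemma H.3 (Constrained approximation).** *Suppose that $\varphi(0)=0$, and that $\varphi+\frac\ell2|\cdot|^2$ and $\frac\beta2|\cdot|^2-\varphi$ are convex on $\mathbb R^d$. For every $\varepsilon>0$ and every depth with at least one hidden layer, there is a tanh network $\psi\in\mathcal C(\ell,\beta)$ with $\psi(0)=0$ and $|\nabla\psi-\nabla\varphi|\le\varepsilon$ on $\Omega$.*

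*Proof.* Mollify $\varphi$, and take a convex combination that gives a small weight to $\frac\beta4|\cdot|^2$. The result is smooth and close to $\varphi$ in $C^1(\Omega)$. Its Hessian lies strictly between $-\ell I$ and $\beta I$.

Networks with one hidden layer and a smooth, bounded, nonconstant activation approximate any $C^2$ function in the $C^2$ norm on compact sets [7]. A sufficiently accurate approximation keeps the Hessian bounds on $\Omega$. Further layers can be added by composing with $u\mapsto\tanh(\tau u)/\tau$, which tends to the identity locally in $C^2$ as $\tau\to0$. Finally, adjust the output bias so that $\psi(0)=0$. $\square$
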